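# Fuzzy Basis Function Selection: Lower Bounds and the Critical Width

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The orthogonal least-squares (OLS) design of Wang and Mendel selects $M$ out of $N$ Gaussian fuzzy basis functions and keeps all $N$ rules in the denominator. We study how accurate such an expansion can be in $L^2([0,1]^n)$, with no bound on its coefficients. If the rules have common widths, some positive target of Hölder smoothness $r$ has error at least $cM^{-r/n}$, however many rules are used and wherever they are placed. With two widths, a single basis function can approximate any positive continuous function. We then show that the originally prescribed width, of order $1/M$, destroys universal approximation. For $n\ge2$, uniformly random inputs, and $N/(M\log M)\to\infty$, the best selection is asymptotically no better than the zero function on every bounded target. Finally, for unlimited uniformly distributed inputs and a width $\sigma\le c_0M^{-1/(2n)}$, we prove that the worst-case error of the best selection has order $M^{-r/n}+\exp(-\Theta(\sigma^2M^{2/n}))$. In this range it tends to zero exactly when $M\sigma^n\to\infty$, and the smallest width giving the optimal rate has order $M^{-1/n}\sqrt{\log M}$. On noise-free data, OLS with one change in its selection criterion attains this rate.**

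## I. Introduction

A Gaussian fuzzy system is a linear combination of normalized Gaussians, called fuzzy basis functions (FBF's). Wang and Mendel [14] proved that these combinations are dense in the continuous functions on a compact set. They also proposed a design method: place a rule at each of $N$ data points, set each width equal to the input range divided by $M$, and select $M$ of the FBF's by the OLS algorithm of [3]. The density theorem does not say whether this design converges.

The design has an unusual feature. As Hohensohn and Mendel [7] pointed out, the discarded rules survive in the denominator. An expansion with $M$ terms can therefore depend on arbitrarily many parameters. In this paper we determine whether these parameters can improve the order of approximation, and how wide the membership functions must be.

Gaussian networks with $M$ terms can attain the order $M^{-r/n}$ for smoothness $r$ [6]. The usual lower bounds rest on pseudo-dimension [1], [11], which is estimated by counting parameters. Here that count is unbounded. One can still count sign patterns of the numerator, but these say nothing about a positive target. For narrow Gaussians on a lattice, an error floor is classical [12]. The closest result that we know for free centers is due to Ma, Wu, and Yang [10]. Using low-rank moment matrices, they obtain the one-dimensional form of our exponential term, and an inconsistency regime, for mixtures of Gaussian densities. Our lower bounds also start from a rank constraint. They hold in every dimension and allow signed, unbounded coefficients and a data-dependent denominator.

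Section II gives the lower bound that is independent of $N$. Section III treats the width and the OLS algorithm. Section IV applies the results to the design parameters of the ball and beam example in [14], and Section V draws conclusions. The proofs are in the Appendix.

## II. Selected FBF Expansions and Their Approximation Limit

Let $U=[0,1]^n$, and let $\|\cdot\|_p$ be the norm of $L^p(U)$. For $r>0$, let $k$ be the largest integer smaller than $r$. The Hölder ball $H^r$ consists of the restrictions to $U$ of functions on $R^n$ whose derivatives of orders $0,\dots,k$ are bounded by one, and whose derivatives of order $k$ are $(r-k)$-Hölder with constant one. The positive constants $c,C$ depend only on $n$ and $r$ and may change from line to line.

*Definition 1:* A *pool* is a finite list of rules with firing strengths

$$\phi_j(x)=a_j\exp\Big[-\frac12\sum_{i=1}^n\Big(\frac{x_i-\bar x_i^j}{\sigma_i^j}\Big)^2\Big],\qquad 0<a_j\le1,\quad j=1,\dots,N .$$

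It has *common widths* if $\sigma_i^j=\sigma_i$ for all $i,j$. Put $Q=N^{-1}\sum_j\phi_j$. The FBF's are $p_j=\phi_j/(NQ)$, and $Y_M$ is the set of *selected expansions*

$$f=\sum_{j\in J}\theta_jp_j,\qquad |J|\le M,\quad \theta_j\in R. \tag{1}$$

The design of [14], where $M$ is called $M_s$, produces an element of $Y_M$ for a pool with common widths.

*Theorem 1:* For every $M\ge1$ there is a $g\in H^r$ with $1/4\le g\le3/4$ such that

$$\|g-f\|_2\ge cM^{-r/n} \tag{2}$$

for every pool with common widths and every $f\in Y_M$.

The size of the pool, its centers, its weights, and its widths may all be chosen after $g$ is known. The following example shows that the widths must be common.

*Example:* Let $g>0$ be continuous on $U$. Choose $\theta>\max g$ and $\phi_1(x)=e^{-|x|^2/2}$. Extend $(\theta/g-1)\phi_1$ to a nonnegative continuous function of compact support. Convolve it with a narrow Gaussian density and replace the integral by a fine Riemann sum. This gives rules $\phi_2,\dots,\phi_N$ of one width, with weights in $(0,1]$, whose sum is uniformly close to $(\theta/g-1)\phi_1$ on $U$. Hence

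$$\theta p_1=\frac{\theta\phi_1}{\phi_1+\phi_2+\dots+\phi_N}$$

is as close to $g$ as we wish. With two widths, one selected FBF suffices.

This also bears on the question about the shape of FBF's raised in [14]. With common widths, $-\log p_j$ is the logarithm of a sum of exponentials of affine functions, so $p_j$ is log-concave. With two widths, every positive continuous shape can be approximated.

## III. The Width and the OLS Algorithm

We first bound the part of a target that $M$ narrow FBF's can explain. Large coefficients of opposite signs produce functions much wider than a single Gaussian, so a count of covered volume would not prove this bound.

*Theorem 2:* For a pool with common widths, let $\rho=\max_UQ/\min_UQ$. For every bounded measurable $g$ and every $f\in Y_M$,

$$\|g-f\|_2^2\ge\|g\|_2^2-CM\sigma_1\cdots\sigma_n(1+\log\rho)^{n/2}\,\|g\|_\infty^2. \tag{3}$$

*Corollary 1:* Let $n\ge2$, and let the centers be independent and uniform on $U$. As in [14], take $a_j=1$ and $\sigma_i=(\max_j\bar x_i^j-\min_j\bar x_i^j)/M$. If $M\to\infty$ and $N/(M\log M)\to\infty$, then for every bounded measurable $g$,

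$$\inf_{f\in Y_M}\|g-f\|_2\to\|g\|_2\quad\text{in probability.}$$

No selection algorithm can repair this, so the width has to change. In what follows, $C_0\ge1$ and $c_0\le1$ are constants that depend only on $n$ and are fixed in Appendix C.

*Definition 2:* A pool is *even*, for given $M$ and $\sigma\le1$, if all $a_j=1$, all $\sigma_i^j=\sigma$, and the centers lie in $U$ and satisfy the following condition. For some integer $L\ge C_0\max(1/\sigma,M^{1/n})$, each of the $L^n$ congruent subcubes partitioning $U$ contains between $N/(2L^n)$ and $2N/L^n$ centers. We write

$$\tau=\sigma M^{1/n}.$$

For fixed $M$ and $\sigma$, independent uniform centers almost surely give an even pool for all large $N$.

*Theorem 3:* If the pool is even and $\sigma\le c_0M^{-1/(2n)}$, then every $f\in Y_M$ satisfies

$$\|1-f\|_2\ge c\,e^{-C\tau^2}. \tag{4}$$

For $n=1$ the width of [14] has $\tau\le1$. On even pools, that design therefore fails to converge to a constant target even with one input.

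We now turn to the algorithm. Let $\mu$ be the empirical measure of the centers, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\mu$ refer to $L^2(\mu)$. The outputs $g(\bar x^j)$ are observed without noise. At each step, let $w_j$ be the component of $p_j$ orthogonal to the FBF's already selected. Among the $j$ with $w_j\ne0$, select one that maximizes

$$\text{(i)}\quad\langle g,w_j\rangle^2/\|w_j\|_\mu^2\qquad\text{or}\qquad\text{(ii)}\quad\langle g,w_j\rangle^2 .$$

Stop after $M$ steps, or when all $\langle g,w_j\rangle$ vanish, and return the least-squares fit $f$. Criterion (i) is that of [3] and [14]. Criterion (ii) gives the orthogonal greedy algorithm [2].

*Theorem 4:* Let the pool be even, $\sigma\le M^{-1/(2n)}$, and $g\in H^r$. Then

$$\|g-f\|_\mu\le C(\sigma^r+\tau^{-n/6})\qquad\text{under criterion (i)}, \tag{5}$$

$$\|g-f\|_\mu\le C(M^{-r/n}+e^{-c\tau^2})\qquad\text{under criterion (ii)}. \tag{6}$$

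For independent uniform centers and fixed $M,\sigma$, the same bounds hold almost surely for $\limsup_{N\to\infty}\sup_{g\in H^r}\|g-f\|_2$.

Theorems 1, 3, and 4 together give the following result.

*Corollary 2:* Take independent uniform centers, unit weights, and one width $\sigma\le c_0M^{-1/(2n)}$. Put

$$\mathcal E(M,\sigma)=\limsup_{N\to\infty}\ \sup_{g\in H^r}\ \inf_{f\in Y_M}\|g-f\|_2 .$$

Then, almost surely,

$$c\big(M^{-r/n}+e^{-C\sigma^2M^{2/n}}\big)\le\mathcal E(M,\sigma)\le C\big(M^{-r/n}+e^{-c\sigma^2M^{2/n}}\big). \tag{7}$$

We note three consequences for this range of widths, as $M\to\infty$.

1) The error $\mathcal E(M,\sigma)$ tends to zero if and only if $M\sigma^n\to\infty$. By (5), the original criterion converges uniformly over $H^r$ whenever the best selection does.

2) The order $M^{-r/n}$ requires $\sigma\ge cM^{-1/n}\sqrt{\log M}$ for large $M$. It is attained when $\sigma\ge CM^{-1/n}\sqrt{\log M}$.

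3) With such a width, criterion (ii) is optimal in order among all selections from all pools with common widths.

## IV. The Ball and Beam Design Parameters

The controller in [14] has $n=4$ and $M=20$. Rescale its sampling region to $U$ and let the number of uniform samples tend to infinity. Then $\sigma_i\to\sigma=1/20$, and $Q$ tends uniformly to $\prod_iq(x_i)$, where

$$q(t)=\int_0^1e^{-(t-\zeta)^2/(2\sigma^2)}d\zeta .$$

On $[0,1]$ we have $\max q=q(1/2)\le2q(0)=2\min q$. The kernel $B$ of Appendix A now factors over the coordinates. Applying (A4) to each factor bounds the constant $W$ in (A3) by

$$\Big(2\sigma\int_R\min(1,4e^{-t^2})\,dt\Big)^4<(6.1\sigma)^4 .$$

Thus $MW<0.18$, and we draw two conclusions.

a) With unlimited data, no 20 selected FBF's approximate the constant one with root-mean-square error below $0.9$. Increasing $M$ under the same width formula does not help, since Corollary 1 applies to every bounded target, including the sampled control law.

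b) The simulations in [14] use 40 or 200 samples and examine closed-loop trajectories, so our bounds do not contradict them. The bounds do show that more data cannot compensate for the prescribed width.

## V. Conclusions

We have shown that 1) with common widths, the rules left in the denominator cannot improve the worst-case order $M^{-r/n}$, even for positive targets; 2) the width $1/M$ fails on abundant uniformly distributed data; and 3) in the setting of Corollary 2, the critical widths are $M^{-1/n}$ for convergence and $M^{-1/n}\sqrt{\log M}$ for the optimal rate. We have not matched the constants in the two exponents of (7). We also do not know whether the unmodified criterion (i) attains the optimal rate for some width.

## Appendix

We write $|E|$ for volume. The Schatten norm $\|T\|_{(p)}$ is the $\ell^p$ norm of the singular values of $T$, so $\|T\|_{(2)}$ is the $L^2$ norm of its kernel. For two points $x,y$ we put $z=(x+y)/2$ and $u=(x-y)/2$, so that $dx\,dy=2^ndz\,du$.

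### A. A Midpoint Identity and the Proof of Theorem 2

Assume common widths and let $|u|_\sigma^2=\sum_iu_i^2/\sigma_i^2$. Since $\sqrt{\phi_j(x)\phi_j(y)}=\phi_j(z)e^{-|u|_\sigma^2/2}$, we have

$$B(x,y):=\sum_{j=1}^N\sqrt{p_j(x)p_j(y)}=\frac{Q(z)e^{-|u|_\sigma^2/2}}{\sqrt{Q(x)Q(y)}}, \tag{A1}$$

$$f(z)B(x,y)=\sum_{j\in J}\theta_j\sqrt{p_j(x)p_j(y)}. \tag{A2}$$

The kernel $B$ is positive semidefinite, with $0<B\le1$ and $B(x,x)=1$. The kernel (A2) has rank at most $M$. This is a weighted form of Kronecker's classical rank bound for Hankel matrices of exponential sums.

*Proof of Theorem 2:* Let $T$ have kernel (A2) on $L^2(U)$. Put

$$W=\sup_{z\in U}\ 2^n\int_{\{u:\,z\pm u\in U\}}B(z+u,z-u)^2du .$$

The trace of $T$ composed with multiplication by $\operatorname{sign}f$ is $\|f\|_1$. Therefore

$$\|f\|_1\le\|T\|_{(1)}\le\sqrt M\,\|T\|_{(2)}\le\sqrt{MW}\,\|f\|_2 ,$$

and so

$$\|g-f\|_2^2\ge\|g\|_2^2-2\sqrt{MW}\|g\|_\infty\|f\|_2+\|f\|_2^2\ge\|g\|_2^2-MW\|g\|_\infty^2. \tag{A3}$$

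By (A1),

$$B^2\le\min\big(1,\rho^2e^{-|u|_\sigma^2}\big). \tag{A4}$$

Integration gives $W\le C\sigma_1\cdots\sigma_n(1+\log\rho)^{n/2}$. Q.E.D.

*Proof of Corollary 1:* All statements below hold with probability tending to one. First, $1/(2M)\le\sigma_i\le1/M$.

Suppose $N\ge M^{2n}$. By Chernoff's bound, each of the $M^n$ subcubes of side $1/M$ contains between half and twice its expected number of centers. Hence $\rho\le C$, and the coefficient of $\|g\|_\infty^2$ in (3) is $O(M^{1-n})$.

Suppose $N<M^{2n}$. A union bound over subcubes shows that every point of $U$ is within $\delta=C(\log N/N)^{1/n}$ of a center. Thus $N^{-1}e^{-2M^2\delta^2}\le Q\le1$ on $U$. The coefficient is then at most

$$CM^{1-n}(\log M)^{n/2}+CM(\log M)/N .$$

In both cases it tends to zero. Finally, $0\in Y_M$ gives the reverse inequality. Q.E.D.

### B. Proof of Theorem 1

We perturb a constant by a random pattern. If $f$ reproduces the pattern, the kernel $(f(z)-1)B(x,y)$ must have many positive eigenvalues, whereas (A1) and (A2) allow at most $M$. The main task is to make this argument uniform in the denominator.

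Dilation preserves common widths, so we work on $U_m=[0,m]^n$ for an integer $m$. Fix $\eta=26^{-n}/12$.

*Cells determined by the denominator.* Let $\Phi(x)=\log Q(x)+|x|_\sigma^2/2$ on $U_m$, and $\Phi=+\infty$ elsewhere. On $U_m$ it is the logarithm of a sum of exponentials of affine functions, so it is convex. For an interior point $z$, put

$$\Delta_z(u)=\Phi(z+u)+\Phi(z-u)-2\Phi(z),\qquad S_z=\{u:\Delta_z(u)\le1\},\qquad v(z)=|S_z| .$$

Then $B(z+u,z-u)^2=e^{-\Delta_z(u)}$. The symmetric convex bodies $S_z$ are analogues of Macbeath regions, and (B1) and (B2) below adapt the covering argument of [5].

Let $\Psi_z\ge0$ be $\Phi$ minus its tangent affine function at $z$. It has the same second differences as $\Phi$. Convexity gives $\{\Delta_z\le t\}\subset tS_z$ for $t\ge1$, and $\Psi_z\le t$ on $z+tS_z$ for $0\le t\le1$. We claim that

$$y\in z+\tfrac12S_z\quad\Longrightarrow\quad\tfrac14S_z\subset S_y\subset3S_z. \tag{B1}$$

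If $w\in\frac12S_z$, then $y\pm w\in z+S_z$, so $\Delta_y(w)\le2$. This proves the first inclusion. For the second, let $w\in S_y$ and $y'=z-2(y-z)\in z+S_z$. Since $z\pm\frac23w=\frac23(y\pm w)+\frac13y'$,

$$\Delta_z(\tfrac23w)\le\tfrac23\big[\Delta_y(w)+2\Psi_z(y)\big]+\tfrac23\Psi_z(y')\le2 .$$

Hence $w/3\in S_z$.

Choose a maximal disjoint family of *cells* $E_a=z_a+\frac1{26}S_a$, where we abbreviate $S_a=S_{z_a}$ and $\Psi_a=\Psi_{z_a}$. The family is countable. For any interior $z$, the set $z+\frac1{26}S_z$ meets some $E_a$. Applying (B1) at a common point gives $S_z\subset12S_a$, and hence $z\in z_a+\frac12S_a$. These larger sets therefore cover the interior of $U_m$, and

$$13^{-n}m^n\le\sum_a|E_a|\le m^n,\qquad v\le78^n|E_a|\ \text{ on }E_a. \tag{B2}$$

*Lemma 1:* There is a set $\Gamma\subset U_m$ with $|U_m\setminus\Gamma|\le\eta m^n$ such that, for all $F\in L^2(U_m)$,

$$\iint_{\Gamma\times\Gamma}\frac{F(z)^2B(x,y)^2}{\sqrt{v(x)v(y)}}\,dx\,dy\le C\int_{U_m}F^2. \tag{B3}$$

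*Proof:* For each integer $t\ge1$, let

$$G_{a,t}=\{y\in z_a+4tS_a:\Psi_a(y)\le2t\},\qquad\delta_t=\frac{\eta}{2n\,104^n\,t^{n+2}} .$$

The set $G_{a,t}$ is convex and contains $z_a+S_a$. Let $G'_{a,t}$ be its contraction about $z_a$ by the factor $1-\delta_t$. The shell $G_{a,t}\setminus G'_{a,t}$ has volume at most

$$n\delta_t(104t)^n|E_a|=\eta|E_a|/(2t^2).$$

Let $\Gamma$ be the interior of $U_m$ with all these shells removed. By (B2), the volume removed is at most $\eta m^n$.

Suppose $y\in\Gamma$ and $\Delta_z(y-z)\le t$. Choose $a$ with $z\in z_a+\frac12S_a$. By (B1), $y\in z+tS_z\subset z_a+4tS_a$. Also

$$\Psi_a(y)\le\Delta_z(y-z)+2\Psi_a(z)\le2t .$$

Thus $y\in G_{a,t}$, and so $y\in G'_{a,t}$. Convexity gives $y+\delta_tS_a\subset G_{a,t}$, whence $\Delta_y\le4t$ on $\delta_tS_a$. It follows that

$$S_y\supset\frac{\delta_t}{4t}S_a\supset\frac{\delta_t}{12t}S_z,\qquad v(z)\le Ct^{n(n+3)}v(y).$$

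The same estimate applies to $x=2z-y$ when $x\in\Gamma$. For fixed $z$, the set $\{u:t-1\le\Delta_z(u)<t\}$ has volume at most $t^nv(z)$, and $B^2\le e^{1-t}$ on it. The left side of (B3) is therefore at most $C\sum_tt^{n(n+4)}e^{-t}\int F^2$. Q.E.D.

*The pattern.* Fix a smooth $\psi$ supported in $(0,1)^n$, with $0\le\psi\le1$ and $\psi=1$ on a set of volume at least $1-\eta$. For signs $\epsilon_k$, put

$$s(x)=\sum_{k\in\{0,\dots,m-1\}^n}\epsilon_k\psi(x-k).$$

Let $\nu_E$ be the Schatten 4-norm of the kernel $s((x+y)/2)$ on $L^2(E)$. It is nondecreasing in $E$.

*Lemma 2:* There is a $\Lambda_0=\Lambda_0(n)$ with the following property. For every $m$ one can choose the signs and a set $\Omega\subset U_m$, with $|\Omega|\le\eta m^n$, so that $\nu_E^4\le C|E|^3$ for every convex body $E\subset U_m$ satisfying $|E|\ge\Lambda_0$ and $E\not\subset\Omega$.

*Proof:* Take independent uniform signs and first fix a convex body $E\subset R^n$ of diameter $D$. With $z_{ij}=(x_i+x_j)/2$,

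$$\nu_E^4=\int_{E^4}s(z_{12})s(z_{23})s(z_{34})s(z_{41})\,dx_1\cdots dx_4 .$$

The integrand has mean zero unless $z_{12}$ shares a unit lattice cube with another of the midpoints. Each of these three possibilities confines one variable to a cube of side four. Hence $\mathbb E\nu_E^4\le3\cdot4^n|E|^3$.

Let $b\le1$ be the largest volume of the intersection of $E$ with a unit lattice cube. A section of $E$ perpendicular to a diameter has area at most $n|E|/D$, because $E$ contains the cones joining it to the ends of that diameter. Thus $b\le C|E|/D$.

For an arbitrary real coefficient vector $\epsilon$, the squared $L^2$ norm of the kernel is at most

$$2^n|E|\int_Es^2\le2^nb|E|\,|\epsilon|^2 .$$

By Schur's test, its operator norm is at most $2^n\int_E|s|\le2^n(b|E|)^{1/2}|\epsilon|$. So $\nu_E$ is a seminorm in $\epsilon$ with Euclidean Lipschitz constant $\ell\le C(b|E|)^{1/2}$.

Talagrand's inequality [8, Theorem 4.7] states that a seminorm of uniform random signs with Lipschitz constant $\ell$ differs from its median by more than $t$ with probability at most $4e^{-t^2/(8\ell^2)}$. Take $t=|E|^{3/4}$. Since $|E|^{1/2}/b\ge(|E|/b)^{1/2}\ge c\sqrt D$, there is a $C_1=C_1(n)$ with

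$$\Pr\big(\nu_E^4>C_1|E|^3\big)\le4e^{-c\sqrt D}. \tag{B4}$$

For an integer $d\ge1$, let $\mathcal F_d$ consist of the convex hulls of $n+1$ cubes of the grid of mesh $d^{-n}$ that have diameter between $d$ and $C_2d$. Here $C_2=2(n+2)+2\sqrt n$. A given point lies in at most $(Cd^{n+1})^{n(n+1)}$ members of $\mathcal F_d$.

Let $\Omega$ be the part of $U_m$ covered by those members of $\bigcup_{d\ge d_0}\mathcal F_d$ for which the event in (B4) occurs. For $d_0=d_0(n)$ large, each point belongs to $\Omega$ with probability at most $\eta$. We can therefore fix signs with $|\Omega|\le\eta m^n$.

Set $\Lambda_0=d_0^n$ and let $E$ be as in the statement. Then $d=\lfloor\operatorname{diam}E\rfloor\ge d_0$. A simplex of largest volume in $E$, dilated by $n+2$ about its centroid, contains $E$. Let $E'$ be the convex hull of grid cubes containing the vertices of the dilated simplex. Then $E\subset E'\in\mathcal F_d$ and

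$$|E'|\le(n+2)^n|E|+Cd^{n-1}d^{-n}\le C|E| .$$

Since $E\not\subset\Omega$, we obtain $\nu_E^4\le\nu_{E'}^4\le C_1|E'|^3\le C|E|^3$. Q.E.D.

*Proof of Theorem 1:* Fix $s$ from Lemma 2. It does not depend on the pool. We shall find $\kappa=\kappa(n)>0$ such that, if $M\le\kappa m^n$ and $0<\alpha\le1/4$, no pool with common widths has an $f\in Y_M$ satisfying

$$\int_{U_m}(h-s)^2\le\eta^2m^n,\qquad h=(f-1)/\alpha. \tag{B5}$$

This suffices. Take $m=\lceil(M/\kappa)^{1/n}\rceil$ and $\alpha=cm^{-r}$. For small $c$, the target $g(x)=\frac12(1+\alpha s(mx))$ lies in $H^r$, and its distance from $Y_M$ is at least $\alpha\eta/2$.

Suppose that (B5) holds. Then $\int|h-s|\le\eta m^n$, and both $\int h^2$ and $\int f^2$ are at most $4m^n$. The set $\{f<1/2\}$ has volume at most $\eta m^n$, since $|h-s|>1$ there. Let $\Lambda\ge\Lambda_0$. The constants $C$ below do not depend on $\Lambda$ or $\kappa$.

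First, we discard small cells. Let $Z$ be the set of points of $\Gamma$ where $f\ge1/2$ and which lie in cells of volume less than $\Lambda$. On $L^2(Z)$, the kernel (A2) has rank at most $M$ and trace at least $|Z|/2$. By (B2) and (B3), its squared $L^2$ norm is at most $C\Lambda m^n$. Hence

$$|Z|^2\le C\kappa\Lambda m^{2n}.$$

For $\kappa$ small in terms of $\Lambda$, this gives $|Z|\le\eta m^n$, so the small cells have total volume at most $3\eta m^n$. Discard them, and also the cells contained in $\Omega$. The remaining cells have total volume at least $(13^{-n}-4\eta)m^n$.

Next, let $\omega=|E_a|^{-1/4}$ on $E_a\cap\Gamma$ for each remaining cell, and $\omega=0$ elsewhere. Define

$$T(x,y)=\omega(x)\omega(y)h(z)B(x,y).$$

By (A1) and (A2), $\alpha T$ is a symmetric operator of rank at most $M$ minus a positive semidefinite operator of finite rank. Thus $T$ has at most $M$ positive eigenvalues. By (B2) and (B3), $\|T\|_{(2)}^2\le Cm^n$. Also $|\operatorname{tr}T|=|\int\omega^2h|\le2\Lambda^{-1/2}m^n$. The trace norm is twice the sum of the positive eigenvalues minus the trace, so

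$$\|T\|_{(1)}\le2\sqrt M\,\|T\|_{(2)}+|\operatorname{tr}T|\le C(\kappa^{1/2}+\Lambda^{-1/2})m^n .$$

Let $A(x,y)=|E_a|^{-1/2}s(z)$ when $x,y\in E_a\cap\Gamma$ for one remaining cell, and $A=0$ otherwise. This operator is block diagonal, so Lemma 2 gives $\|A\|_{(4)}^4\le C\sum_a|E_a|\le Cm^n$. By Hölder's inequality for Schatten norms,

$$\operatorname{tr}(TA)\le\|T\|_{(1)}^{1/2}\|T\|_{(2)}^{1/2}\|A\|_{(4)}\le C(\kappa^{1/2}+\Lambda^{-1/2})^{1/2}m^n. \tag{B6}$$

Finally, we bound this trace from below. Let $\pi$ be the measure with density $1/|E_a|$ on each remaining $E_a\times E_a$. Its mass is the total volume of the remaining cells. Its marginals in $x$ and $y$ have density at most one. Its marginal in $z$ has density at most $2^n$, because the cells are convex and disjoint.

On $E_a\times E_a$ we have $\Delta_z(u)\le\Psi_a(x)+\Psi_a(y)\le1/13$. Hence $1/2\le B\le1$ there, and $hsB\ge s^2/2-|h-s|$. Consequently,

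$$\begin{aligned}\operatorname{tr}(TA)&=\int_{\Gamma\times\Gamma}h(z)s(z)B(x,y)\,d\pi\\&\ge\tfrac12\big(13^{-n}-6\eta-2^n\eta\big)m^n-2^n\eta m^n\ge\tfrac14\,13^{-n}m^n .\end{aligned}$$

This contradicts (B6) if we choose $\Lambda$ large and then $\kappa$ small. Q.E.D.

### C. Proof of Theorem 3

For an even pool, summing over subcubes gives

$$Q\ge c\sigma^n\ \text{on }U,\qquad Q\le C\sigma^n\ \text{on }R^n,\qquad\mu(\text{any ball of radius }t)\le Ct^n\quad(t\ge\sigma). \tag{C1}$$

Theorem 2 then gives $\|1-f\|_2^2\ge1-C\tau^n$. We may therefore assume $\tau\ge c$.

Let $\gamma_\zeta(x)=e^{-|x-\zeta|^2/(4\sigma^2)}$. The operator $T_0=\int\gamma_\zeta\otimes\gamma_\zeta\,d\mu(\zeta)$ on $L^2(U)$ has kernel $Q(z)e^{-|u|^2/(2\sigma^2)}$. By (A2), multiplying this kernel by $f(z)$ gives an operator of rank at most $M$. Let $\lambda$ be the $2M$th largest eigenvalue of $T_0$. The Eckart–Young theorem and (C1) give

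$$M\lambda^2\le C\sigma^{3n}\|1-f\|_2^2. \tag{C2}$$

We estimate $\lambda$ by the Fourier method of Narcowich and Ward [13]. Let $b=b(n)\ge2$ be an integer to be chosen, and set

$$C_0=12b,\qquad I=\lceil(2M)^{1/n}\rceil,\qquad\ell=\lfloor L/(4bI)\rfloor/L .$$

Then $\ell$ has order $M^{-1/n}$. We can choose $2M$ cubes $R_i\subset[1/4,3/4]^n$ of side $\ell$, each a union of subcubes from Definition 2, with lower corners at distinct points of a grid of mesh $b\ell$. Let $\mu_i$ be $\mu$ conditioned on $R_i$, and put $\bar\gamma_i=\int\gamma_\zeta\,d\mu_i(\zeta)$. By Jensen's inequality,

$$T_0\succeq\tfrac12\ell^n\sum_i\bar\gamma_i\otimes\bar\gamma_i. \tag{C3}$$

Fix a nonzero, smooth, even function $\chi$, supported in $|\xi|\le n^{-1/2}$, with $0\le\chi\le1$. For $t\in R^{2M}$, Plancherel's theorem gives

$$\begin{aligned}\int_{R^n}\Big(\sum_it_i\bar\gamma_i\Big)^2&=(2\sigma^2)^n\int e^{-2\sigma^2|\xi|^2}\Big|\sum_it_i\hat\mu_i(\xi)\Big|^2d\xi\\&\ge(2\sigma^2)^ne^{-2\sigma^2/\ell^2}\ell^{-n}\sum_{i,j}t_it_j\iint\hat\chi\Big(\frac{\zeta-\zeta'}{\ell}\Big)d\mu_i(\zeta)\,d\mu_j(\zeta'),\end{aligned}$$

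where we used $e^{-2\sigma^2|\xi|^2}\ge e^{-2\sigma^2/\ell^2}\chi(\ell\xi)$. In the last quadratic form, each diagonal entry is at least $\cos(1)\int\chi$. By the rapid decay of $\hat\chi$, the absolute values of the other entries in a row sum to at most $Cb^{-n-1}$. Fix $b$ so large that this is at most $\frac12\cos(1)\int\chi$. The integral is then at least $cM\sigma^{2n}e^{-C\tau^2}|t|^2$.

By the Cauchy–Schwarz inequality, the part of the integral outside $U$ is at most

$$2M|t|^2\int_{|x|\ge1/4}e^{-|x|^2/(2\sigma^2)}dx\le CM\sigma^ne^{-1/(64\sigma^2)}|t|^2 .$$

We have $\sigma\le c_0$ and $\tau^2\le c_0^4/\sigma^2$. For $c_0$ small, this part is at most half the preceding lower bound. The Gram matrix of the $\bar\gamma_i$ in $L^2(U)$ thus has least eigenvalue at least $cM\sigma^{2n}e^{-C\tau^2}$.

By (C3), $\lambda\ge c\sigma^{2n}e^{-C\tau^2}$. Now (C2) gives $\|1-f\|_2^2\ge c\tau^ne^{-C\tau^2}$, and $\tau\ge c$ completes the proof. Q.E.D.

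### D. Proof of Theorem 4

The determinant argument below follows ideas of DeVore, Petrova, and Wojtaszczyk [4] and of Li and Siegel [9]. Put $d_j=Np_j=\phi_j/Q$. This common rescaling does not affect either selection rule. By (C1), $\|d_j\|_\mu^2\le C\sigma^{-n}$.

First, we show that a large residual is correlated with some candidate. Fix a real Schwartz function whose Fourier transform is supported in the unit ball and equals one near zero. For $K>0$, convolve an admissible extension of $g$ with its mass-preserving dilation to scale $1/K$. The result $g_K$ is bounded and has spectrum in the ball of radius $K$. Taylor's formula and the growth bound for band-limited functions give

$$\|g-g_K\|_\infty\le C_3K^{-r},\qquad|g_K(x+iy)|\le Ce^{K|y|}.$$

Let $F=Qg_K$ and $\phi(x)=e^{-|x|^2/(2\sigma^2)}$. We have $|Q(x+iy)|\le Q(x)e^{|y|^2/(2\sigma^2)}$ and $\int_{R^n}Q^2\le C\sigma^{2n}$. Using $2K|y|\le|y|^2/(2\sigma^2)+2\sigma^2K^2$, we obtain

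$$\int_{R^n}|F(x+iy)|^2dx\le C\sigma^{2n}e^{2\sigma^2K^2}e^{3|y|^2/(2\sigma^2)} .$$

Average this over a centered Gaussian $y$ with covariance $(\sigma^2/4)I$, whose density is proportional to $e^{-2|y|^2/\sigma^2}$. The mean of $e^{-2\xi\cdot y}$ is $e^{\sigma^2|\xi|^2/2}$, so Plancherel's theorem gives

$$\int|\hat F|^2/\hat\phi\le C\sigma^ne^{2\sigma^2K^2}.$$

Let $R$ be the residual at any stage, and put $\beta=\max_j|\langle R,d_j\rangle|$ and $\vartheta=R/Q$. By the Cauchy–Schwarz inequality in the Fourier domain,

$$\langle g_K,R\rangle^2=\Big(\int F\vartheta\,d\mu\Big)^2\le C\sigma^ne^{2\sigma^2K^2}\iint\phi(\zeta-\zeta')\vartheta(\zeta)\vartheta(\zeta')\,d\mu(\zeta)\,d\mu(\zeta') .$$

The double integral equals $N^{-1}\sum_j\vartheta(\bar x^j)\langle R,d_j\rangle$, which is at most $C\sigma^{-n}\beta\|R\|_\mu$.

Let $\varepsilon$ be the final training error, and suppose $\varepsilon>2C_3K^{-r}$. At every stage $\langle g,R\rangle=\|R\|_\mu^2$ and $\|R\|_\mu\ge\varepsilon$. Hence $\langle g_K,R\rangle\ge\|R\|_\mu^2/2$, and

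$$\beta\ge\beta_0:=c\,\varepsilon^3e^{-2\sigma^2K^2}. \tag{D1}$$

In particular, all $M$ steps are performed.

Let $d_j$ attain $\beta$, and let $d_j^\perp$ be its component orthogonal to the previous selections. Selecting it lowers the squared error by at least $\beta_0^2/\|d_j^\perp\|_\mu^2$. Criterion (i) lowers it at least as much. The total decrease is at most one, so $M\sigma^n\beta_0^2\le C$. Taking $K=1/\sigma$ proves (5).

Under criterion (ii) such a $d_j$ is the one selected. The product of the $M$ numbers $\|d_j^\perp\|_\mu^2$ is the determinant of the Gram matrix $G$ of the selected functions. The arithmetic–geometric mean inequality gives

$$M\beta_0^2\le(\det G)^{1/M}. \tag{D2}$$

Next, we bound this determinant. We may assume that $\tau$ exceeds a large constant, since (6) is otherwise trivial. Let $a=1/(8ne^4)$ and $k=\lfloor a\tau^2/4\rfloor\ge a\tau^2/8$. Since $\tau\sigma\le1$, we can partition $U$ into at most $(2/(a\tau\sigma))^n$ cubes of side at most $a\tau\sigma$. Let $X$ be the space of functions $P/Q$, where $P$ is a polynomial of degree less than $k$ on each cube. Then

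$$\dim X\le\big(2k/(a\tau\sigma)\big)^n\le M/2 .$$

Every $k$th derivative of $\phi_j$ in a unit direction is bounded by $\sigma^{-k}$ times the $k$th absolute moment of a standard normal variable, and hence by $\sigma^{-k}k^{k/2}$. On each cube, Taylor's formula therefore approximates $\phi_j$ within

$$(\sqrt n\,a\tau)^kk^{k/2}/k!\le\big(e\sqrt{8na}\big)^k=e^{-k}.$$

Use the Taylor polynomial on the cubes meeting the ball of radius $\tau\sigma$ about $\bar x^j$. On the other cubes use zero, noting that $\phi_j^2\le e^{-\tau^2/2}\phi_j$ there. By (C1), for some $c_1=c_1(n)>0$,

$$\operatorname{dist}_\mu(d_j,X)^2\le C\sigma^{-n}\big(\tau^ne^{-2k}+e^{-\tau^2/2}\big)\le C\sigma^{-n}e^{-2c_1\tau^2}.$$

Thus the eigenvalues of $G$ sum to at most $CM\sigma^{-n}$, and the smallest $\lceil M/2\rceil$ of them sum to at most $CM\sigma^{-n}e^{-2c_1\tau^2}$. Multiplying these smallest eigenvalues by $e^{2c_1\tau^2}$ and applying the mean inequality gives

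$$(\det G)^{1/M}\le C\sigma^{-n}e^{-c_1\tau^2}.$$

Together with (D1) and (D2), this yields $\varepsilon^6\le Ce^{4\sigma^2K^2-c_1\tau^2}$. The choice $K=(c_1/8)^{1/2}M^{1/n}$ proves (6).

Finally, we let $N\to\infty$. In this part constants may depend on $M$ and $\sigma$. Cancelling the common Gaussian factor gives $f=P/\tilde Q$. Here $P$ is a linear combination of at most $M$ exponentials $e^{x\cdot\bar x^j/\sigma^2}$. The function $\tilde Q=Qe^{|x|^2/(2\sigma^2)}$, its reciprocal, and its gradient are bounded on $U$ independently of $N$.

On each coordinate line, $P$ solves a monic linear differential equation of order $M$ with constant coefficients in a fixed compact set. Compactness of these coefficients and of the normalized initial data gives $\|\nabla P\|_\infty\le C\|P\|_\infty$ on $U$. Hence $|P|\ge\|P\|_\infty/2$ on some cube of a fixed fine partition of $U$.

Almost surely, every cube of this partition has $\mu$-mass at least $c$ for all large $N$. Since $\|f\|_\mu\le\|g\|_\mu\le1$, it follows that $P$, $f$, and $\nabla f$ are bounded uniformly in $g$ and in large $N$. The functions $(g-f)^2$ therefore form a bounded equicontinuous family. The empirical measures converge weakly to Lebesgue measure almost surely, and the convergence of integrals is uniform on such a family. This proves the last assertion. Q.E.D.
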